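# The Cost of Coordination in Coded MapReduce: A Square-Root Law for Random Map Executions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Coded MapReduce, each subfile is assigned to $pK$ of $K$ servers and is mapped by a random set of $rK$ of them. Coding then reduces the shuffling load by a factor linear in $K$, provided that everyone knows who has mapped what. We count the bits needed to acquire this knowledge. For fixed $0<r<p\le1$, independent uniform executions and independent uniform intermediate values, we determine the minimum total number of bits per subfile within a factor $1+o(1)$ as $K\to\infty$. The result is uniform in the size $QF$, in bits, of a subfile's Map output. If $QF=o(K^2)$, the minimum is $(2+o(1))\sqrt{(1-r)QF\log_2(p/r)}$. In general the best gain over conventional MapReduce is $\Theta(\min\{K,\sqrt{QF}\})$, which is $\Theta(\sqrt K)$ for $K$ keys with values of bounded length. Our scheme approaches the bound as the number of subfiles grows. The converse holds for every number of subfiles and for interactive and nonlinear schemes, even if the sender is a master that knows all executions and all values.

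## I. Introduction

MapReduce distributes a computation in two stages. Servers first map subfiles to intermediate values, and then exchange these values so that each server can reduce its own keys. This exchange, called data shuffling, is often a bottleneck.

Li, Maddah-Ali and Avestimehr [1] showed that repeated Map tasks can make the exchange much cheaper. In their model each subfile is assigned to $pK$ of the $K$ servers. The first $rK$ to finish keep their results, and the others abort. With $Q$ keys and $F$ bits per value, their Coded MapReduce scheme sends asymptotically

$$B_{\rm CMR}=\frac{(1-r)QF}{rK}$$

bits per subfile, while conventional MapReduce sends $(1-1/K)QF$. They proved this load optimal within a factor $3+\sqrt5$. Li, Maddah-Ali, Yu and Avestimehr [2] later proved an exact converse for every fixed placement, which removes that factor.

These results take the outcome of the Map phase to be common knowledge. When $p>r$, however, the outcome is random and has $\Theta(K)$ bits of entropy per subfile. For $Q=K$ and bounded $F$, this is of the same order as the entire uncoded shuffle. One may hope to avoid the cost by compressing the outcome, by coding without it, or by leaving all decisions to a master.

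In this paper we determine how much such methods can achieve, for fixed $p>r$ and large $K$. The optimal strategy announces only part of the outcome. If $m=o(K)$ mappers of each subfile identify themselves, the announcements cost about $m\log_2(p/r)$ bits per subfile and the shuffle costs about $(1-r)QF/m$. Our main contribution is a converse showing that no scheme beats the best balance of announcements and shuffling, even in the leading constant. Consequently, the linear gain of [1] is attainable in this setting exactly when $QF=\Omega(K^2)$.

Earlier converses and schemes for arbitrary placements [2]–[4] assume that the placement is known. In the straggler model of [5], whole servers drop out, so $K$ bits describe the outcome for the entire job. In coded caching, it is customary to neglect metadata [6] or to provide state feedback for free [7]. The cost of channel-state feedback in multi-antenna caching is studied in [8]. The closest work is blind index coding, by Kao, Maddah-Ali and Avestimehr [9], where the sender knows only the statistics of the side information. They show that in the symmetric case it is optimal to let every receiver decode everything. Our problem lies between the blind and the fully informed cases, since knowledge of the side information can be bought on the link that carries the data. We know of no earlier converse for this tradeoff.

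The coded exchange in our scheme is that of [1], which builds on [10], [11]. The announcements use rejection sampling, as in [12]. The converse uses sequential coupling in the manner of Marton [13], with a one-sided purpose similar to that of the spread lemma [14]. It also uses the chain-rule proof of Shearer's inequality [15] and, as [9] does in a different way, a strong data processing inequality.

Section II states the problem, and Section III gives an example. Section IV presents the main results. Sections V and VI contain the scheme and the lower bound, and Section VII concludes.

## II. Problem Statement

Logarithms are to base 2. We write $h$ for binary entropy, $d(\cdot\|\cdot)$ for binary relative entropy, and $[n]=\{1,\dots,n\}$.

Fix rational numbers $0<r<p\le1$, and put $\theta=r/p$. There are $N$ subfiles, $Q$ keys and $K$ servers, where $pK$, $rK$ and $Q/K$ are positive integers. Server $k$ reduces a set $\mathcal W_k$ of $Q/K$ keys, and these sets partition the keys.

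The intermediate values $v_{qn}\in\{0,1\}^F$ are independent and uniform. We group them as

$$V_{k,n}=(v_{qn})_{q\in\mathcal W_k}\in\{0,1\}^b,\qquad b=QF/K.$$

The Map output of subfile $n$ is $V_n=(V_{k,n})_{k\in[K]}$. For $S\subseteq[N]$, write $V_S=(V_n)_{n\in S}$ and $V_{k,S}=(V_{k,n})_{n\in S}$. Put $V=V_{[N]}$.

### Step 1: Map Tasks Assignment

Subfile $n$ is assigned to a set $\mathcal A_n$ of $pK$ servers. Server $k$ receives a set $\mathcal M_k$ of $pN$ subfiles. The assignment is known to everyone.

### Step 2: Map Tasks Execution

Subfile $n$ is mapped by a uniformly random $rK$-subset $\mathcal A'_n$ of $\mathcal A_n$. These subsets are independent of each other and of $V$. This is the law produced by the i.i.d. processing times in [1]. Server $k$ observes only its own set $\mathcal M'_k=\{n:k\in\mathcal A'_n\}$ and the values $V_{\mathcal M'_k}$.

### Step 3: Reduce Tasks

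As in [1], Server $k$ must obtain all of $V_{k,[N]}$.

**Definition 1 (Data Shuffling).** The servers share a random string $\omega$, independent of the values and executions. They send bits over a link heard by all. The next speaker, and the decision to stop, are determined by $\omega$ and the bits sent so far. Each bit may depend on these and on the speaker's observations. Let $X$ be the transcript. Server $k$ estimates its values from $(\omega,X,\mathcal M'_k,V_{\mathcal M'_k})$.

The scheme is *$\varepsilon$-reliable* if the error probability, averaged over the $QN$ values, is at most $\varepsilon$. Its *load* is $B=\mathbb E|X|/N$ bits per subfile. Let $B^*_\varepsilon$ be the infimum of the load over all $N$, all assignments and all $\varepsilon$-reliable schemes. $\square$

**Remark 1.** A load of $B$ corresponds to $NB/F$ time slots in the units of [1]. Definition 1 does not separate control messages from data, and a transmitted bit may mix the two arbitrarily. $\square$

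## III. Partial Announcements: A Motivating Example

Take $K=Q=10^4$, $F=16$, $p=1/2$ and $r=1/4$. Conventional MapReduce sends about $160{,}000$ bits per subfile, while $B_{\rm CMR}=48$. To form the coded packets, however, the servers must know which $2500$ of the $5000$ assigned servers finished each subfile. One status bit from each raises the load to $5048$. The gain falls from about $3333$ to about $32$.

Suppose instead that each server announces only some of its finished subfiles. Naming an arbitrary small set would be expensive, but the server is free to choose the set. It scans a shared random list of small subsets of $\mathcal M_k$ and sends the position of the first one it has completely finished. A set of size $c$ qualifies with probability roughly $2^{-c}$, so this costs roughly one bit per announced subfile.

If about $330$ servers announce each subfile, the announcements cost about $347$ bits per subfile. The coded shuffle then has gain about $330$ and costs about $120{,}000/330\approx364$ bits. The bound (5) below gives a total under $720$ for sufficiently large $N$.

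This scheme leaves most of the servers' side information unused. Our converse shows that, asymptotically in $K$, nothing is lost by doing so.

## IV. Main Results

For $0\le\mu\le r$, define

$$\psi(\mu)=\int_0^\mu\log\frac{p-x}{r-x}\,dx
=p\,h\!\Big(\frac\mu p\Big)-r\,h\!\Big(\frac\mu r\Big)
=p\,h(\theta)-(p-\mu)\,h\!\Big(\frac{r-\mu}{p-\mu}\Big).\tag{1}$$

The three expressions agree because they vanish at $0$ and have the same derivative. Put

$$\Gamma=\min_{0<\mu\le r}\left\{K\psi(\mu)+\frac{(1-r)QF}{\mu K}\right\}.\tag{2}$$

**Theorem 1.** *In the model of Section II, there is a constant $C$, depending only on $p$ and $r$, such that for all $K,Q,F$ and all $0\le\varepsilon\le1/2$,*

$$\Big(1-CK^{-1/50}-C\sqrt{h(\varepsilon)}\Big)\,\Gamma\ \le\ B^*_\varepsilon\ \le\ \big(1+CK^{-1/2}\big)\,\Gamma .$$

*The upper bound is obtained by zero-error schemes as $N\to\infty$. The lower bound remains valid if $X$ is an arbitrary function of $\omega$, all values and all executions, as long as the possible transcripts are prefix-free for each $\omega$.*

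**Corollary 1.** *Fix $0<r<p\le 1$. Let $K\to\infty$ and $\varepsilon\to0$, with $Q$ and $F$ varying arbitrarily.*

1. *The optimal gain over conventional MapReduce is $\Theta(\min\{K,\sqrt{QF}\})$.*
2. *If $QF=o(K^2)$, then $B^*_\varepsilon=(2+o(1))\sqrt{(1-r)\,QF\,\log(p/r)}$.*
3. *The ratio $B^*_\varepsilon/B_{\rm CMR}$ stays bounded if and only if $QF=\Omega(K^2)$. It tends to $1$ if and only if $QF/K^2\to\infty$.*

*Proof.* By Theorem 1 it suffices to study $\Gamma$. Put

$$g=\min\{K,\sqrt{QF}\},\qquad\text{so that}\qquad \sqrt K\le g\le QF/g .$$

By (1), $\psi$ is convex and $\mu\log(1/\theta)\le\psi(\mu)\le\mu/r$. Taking $\mu=rg/K$ gives $\Gamma\le QF/(rg)$. In the other direction, $\Gamma\ge B_{\rm CMR}$, and the arithmetic–geometric mean inequality gives $\Gamma\ge2\sqrt{(1-r)QF\log(1/\theta)}$. Thus, directly from (2),

$$\Gamma=\Theta(QF/g)=\Theta(Kb/g),\tag{3}$$

with constants depending only on $p,r$. This proves part 1.

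For part 2, take $\mu K=\sqrt{(1-r)QF/\log(1/\theta)}$. Then $\mu\to0$ and $\psi(\mu)\sim\mu\log(1/\theta)$, which matches the lower bound just given.

For part 3, put $\beta=QF/K^2$. Then

$$\frac{\Gamma}{B_{\rm CMR}}=\min_{0<\mu\le r}\left\{\frac{r\psi(\mu)}{(1-r)\beta}+\frac r\mu\right\}.$$

This is a decreasing function of $\beta$ that always exceeds $1$. It tends to $1$ as $\beta\to\infty$ and to infinity as $\beta\to0$. $\blacksquare$

**Remark 2.** The framework of [1] includes a master controller, which may know every $\mathcal A'_n$. By the last sentence of Theorem 1, this does not lower the leading term, even if the master also receives all values for free and does all the transmitting. $\square$

**Remark 3.** The assumption $p>r$ is essential. When $p=r$ the execution is deterministic, and $B_{\rm CMR}$ is achievable without announcements. Coordination is also negligible when Map outputs are much longer than $K^2$ bits. The square-root law concerns speculative execution of tasks with short outputs. $\square$

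## V. Partial Announcements: General Description and Performance Analysis

### A. The Scheme

Fix $\mu\in(0,r]$. All random choices below are made from independent parts of $\omega$.

**Map Tasks Assignment.** Let $\binom K{pK}$ divide $N$. As in [1], assign equally many subfiles to each $pK$-subset of the servers.

**Announcements.** Server $k$ draws $c_k\sim{\rm Bin}(|\mathcal M'_k|,\mu/r)$ and sends it. It scans a shared sequence of independent uniform $c_k$-subsets of $\mathcal M_k$, and sends the position $I_k$ of the first one contained in $\mathcal M'_k$. This set is its announcement. Given the executions, each server therefore announces each of its finished subfiles independently with probability $\mu/r$.

Let $\mathcal J_n\subseteq\mathcal A'_n$ be the set of servers that announced subfile $n$. Everyone now knows the batches $\mathcal U_{\mathcal J}=\{n:\mathcal J_n=\mathcal J\}$.

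**Requests.** For each nonempty $\mathcal J$ and each $k\notin\mathcal J$, Server $k$ sends the number

$$d_{k,\mathcal J}=|\mathcal U_{\mathcal J}\setminus\mathcal M'_k|.$$

It then scans a shared sequence of independent uniform binary $d_{k,\mathcal J}\times|\mathcal U_{\mathcal J}|$ matrices. It sends, in unary, the position of the first matrix whose columns indexed by $\mathcal U_{\mathcal J}\setminus\mathcal M'_k$ are linearly independent.

Multiply this matrix by the $|\mathcal U_{\mathcal J}|\times b$ matrix $V_{k,\mathcal U_{\mathcal J}}$ over $\mathbb F_2$, and call the result $R_{k,\mathcal J}$. It has $b\,d_{k,\mathcal J}$ bits. Every server in $\mathcal J$ can compute it, and from it Server $k$ can recover its missing values in the batch.

**Data Shuffling.** For each set $\mathcal S$ of $j+1$ servers, $1\le j\le rK$, pad the strings $R_{k,\mathcal S\setminus\{k\}}$, $k\in\mathcal S$, to the least common length divisible by $j$. Split the string for $k$ into $j$ equal segments indexed by $\mathcal S\setminus\{k\}$. Each $i\in\mathcal S$ sends the XOR of the $j$ segments indexed by $i$. A receiver in $\mathcal S$ knows every summand except its own, so it recovers its string.

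Finally, for each subfile with $\mathcal J_n=\emptyset$, the assigned servers send one status bit each, and the lowest-numbered mapper sends $V_n$. All values are then delivered without error.

### B. Communication Load (Upper Bound in Theorem 1)

Let $N\to\infty$ with all other parameters fixed. Given $\mathcal M'_k$ and $c_k$, the position $I_k$ is geometric with mean

$$\binom{pN}{c_k}\Big/\binom{|\mathcal M'_k|}{c_k}\le2^N.$$

Encode it with the Elias code [16], which is prefix-free and uses at most $\log i+2\log(1+\log i)+1$ bits for the integer $i$. We have $|\mathcal M'_k|/N\to r$ and $c_k/N\to\mu$ in probability. By Jensen's inequality, Stirling's formula and (1), the announcements cost at most $NK\psi(\mu)+o(N)$ bits on average.

A uniform square binary matrix is invertible with probability greater than $1/4$. The requests therefore cost $o(N)$ bits.

Let $J\sim{\rm Bin}(rK,\mu/r)$, the law of $|\mathcal J_n|$. Each $d_{k,\mathcal J}$ is a sum of independent indicators. By symmetry its mean is $Na_j$, where $a_j$ depends only on $j=|\mathcal J|$. Every subfile is missed by $(1-r)K$ servers, so

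$$\binom Kj(K-j)\,a_j=(1-r)K\Pr(J=j).$$

The sets of size $j+1$ thus contribute an expected

$$\binom K{j+1}\frac{j+1}{j}\,bNa_j+o(N)=\frac{(1-r)NKb}{j}\Pr(J=j)+o(N)\tag{4}$$

bits. For $j\ge1$ we have $\frac1j\le\frac1{j+1}+\frac3{(j+1)(j+2)}$. The binomial law satisfies $\mathbb E\frac1{J+1}\le\frac1{\mu K}$ and $\mathbb E\frac1{(J+1)(J+2)}\le\frac1{(\mu K)^2}$. A subfile is unannounced with probability at most $e^{-\mu K}\le(\mu K)^{-2}$, and it then costs at most $2Kb$ bits. Summing,

$$\limsup_{N\to\infty}B\le K\psi(\mu)+\frac{(1-r)Kb}{\mu K}+\frac{5Kb}{(\mu K)^2}.\tag{5}$$

Choose the minimizer in (2). By (3), it satisfies $\mu K\ge(1-r)Kb/\Gamma=\Omega(g)$. The last term of (5) is therefore $O(\Gamma/g)=O(\Gamma/\sqrt K)$. This proves the upper bound.

## VI. Lower Bound on $B^*_\varepsilon$

A general scheme has no explicit announcements. We treat a subfile as announced by a server when the posterior probability that the server mapped it is close to $1$. We first show that these implicit announcements cost as much as explicit ones.

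We then couple each server's execution with a sparse random test set of subfiles, so that the server has mapped a test subfile only if it announced it. Without the test subfiles, a typical server can decode almost nothing. Successful decoding therefore forces the transcript to carry information about the announced test subfiles. Each subfile's share of that information can serve only the servers that announced it, and this gives the bound.

Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $p,r$. Set

$$\alpha=g^{-3/4},\qquad\delta=g^{-1/12},\qquad\rho=\delta\log K+h(\varepsilon).$$

We will prove $B\ge(1-O(\sqrt\rho))\Gamma$. This suffices because $g\ge\sqrt K$. By enlarging the constant, we may assume that $\rho\le1$ and $\delta\le(1-\theta)/2$. We may also assume that $B\le\Gamma$.

### A. The Cost of Implicit Announcements

Write $Y=(\omega,X)$ and $Z_k=\mathcal M'_k$. Put $\kappa_k=I(Z_k;Y,V)$ and $\kappa=\sum_k\kappa_k$. Since transcripts are prefix-free and the executions are independent of $V$,

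$$NB\ge H(X\mid\omega)\ge I(Y;V)+I(Z_1,\dots,Z_K;Y,V).$$

By subadditivity of entropy, the last term is at least $\kappa$ minus

$$\sum_kH(Z_k)-H(Z_1,\dots,Z_K)=N\Big(pK\,h(\theta)-\log\binom{pK}{rK}\Big)\le N\log(K+1).$$

Hence

$$NB\ge I(Y;V)+\kappa-N\log(K+1).\tag{6}$$

In particular, $I(Y;V)$ and $\kappa$ are both $O(NKb/g)$.

Define

$$\pi_{k,n}=\Pr\big(n\in Z_k\mid Y,V,Z_k\cap[n-1]\big),\qquad E_{k,n}=\{\pi_{k,n}>1-\delta\}.$$

The event $E_{k,n}$ is an implicit announcement. The mean number of these per subfile is

$$m=\frac1N\sum_{k,n}\Pr(E_{k,n}).$$

We have $\pi_{k,n}=0$ for $n\notin\mathcal M_k$. The set $Z_k$ contains each element of $\mathcal M_k$ independently with probability $\theta$, so the chain rule gives

$$\kappa_k=\sum_{n\in\mathcal M_k}\mathbb E\,d(\pi_{k,n}\|\theta).\tag{7}$$

**Lemma 1.** *Let $\bar\mu=(1-\delta)m/K$. Then $m=O(g)$, $\bar\mu<r$, and*

$$\kappa/N\ge K\psi(\bar\mu)-m\,h(\delta).$$

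*Proof.* On $E_{k,n}$ we have $d(\pi_{k,n}\|\theta)\ge d(\frac{1+\theta}2\|\theta)>0$. Thus $m=O(\kappa/N)=O(Kb/g)$. Also $m\le K$. Since $g$ equals either $K$ or $Kb/g$, we get $m=O(g)$.

Let $\pi=\pi_{k,n}$ for a uniformly random pair with $n\in\mathcal M_k$. Then $\mathbb E\pi=\theta$ and $\Pr(\pi>1-\delta)=m/(pK)$, so $\bar\mu<r$. Put $\theta_0=(r-\bar\mu)/(p-\bar\mu)$. Because $\mathbb E\pi=\theta$,

$$\mathbb E\,d(\pi\|\theta)=\mathbb E\,d(\pi\|\theta_0)-d(\theta\|\theta_0).$$

When $\pi>1-\delta$, we have $d(\pi\|\theta_0)\ge(1-\delta)\log(1/\theta_0)-h(\delta)$. Therefore (7) gives

$$\frac{\kappa}{NK}\ge\bar\mu\log\frac1{\theta_0}-p\,d(\theta\|\theta_0)-\frac{m\,h(\delta)}K.$$

The first two terms on the right equal $p\,h(\theta)-(p-\bar\mu)h(\theta_0)$, which is $\psi(\bar\mu)$ by (1). $\blacksquare$

### B. Coupling with a Test Set

An *$\alpha$-sample* of a set contains each element independently with probability $\alpha$. Let $T$ be an $\alpha$-sample of $[N]$, independent of $(Y,V)$. Put

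$$u_{k,n}=\Pr(E_{k,n}\mid Y,V).$$

We use a separate coupling for each server. The triple $(Y,V,T)$ has the same law in all of them.

**Lemma 2.** *For each $k$ there is a joint law of $(Y,V,Z_k,T,T^\circ)$, with the given laws of $(Y,V,Z_k)$ and $(Y,V,T)$, that has the following properties.*

*(a) If $n\in T\cap Z_k$, then $E_{k,n}$ holds.*

*(b) $T^\circ\subseteq T\setminus Z_k$. Given $(Y,V,Z_k,T\cap Z_k)$, the set $T^\circ$ is an $\alpha$-sample of $[N]\setminus Z_k$.*

*(c) $\lambda_k:=I(Y,V;Z_k,T,T^\circ)=O(\kappa_k\log K+N/K)$.*

*(d) If $f=f(Y,V,T)\in[0,1]$ vanishes whenever $n\notin T$, then*

$$\mathbb E[\mathbf 1_{E_{k,n}}f]\le\mathbb E[u_{k,n}f]+\alpha\sqrt{(\alpha/\delta)\ln K}\,\big(\Pr(E_{k,n})+1/K\big).$$

*Proof.* Drop the index $k$. Let $\xi_1,\dots,\xi_N$ be independent uniform variables on $[0,1]$, independent of $(Y,V,Z)$. Define the two sets as follows.

- If $E_n$ holds, put $n$ in $T$ when $\xi_n\le\alpha$.
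- If $E_n$ fails, put $n$ in $T$ when $n\notin Z$ and $\xi_n\le\alpha/(1-\pi_n)$. This threshold is at most $\alpha/\delta\le1$.
- In both cases, put $n$ in $T^\circ$ when $n\notin Z$ and $\xi_n\le\alpha$.

Let $z_n,t_n,t_n^\circ$ be the indicators of $n\in Z$, $n\in T$ and $n\in T^\circ$. Given $(Y,V)$ and all earlier triples, $z_n=1$ with probability $\pi_n$, and $t_n=1$ with probability $\alpha$. Thus $(Y,V,T)$ has the required law.

Part (a) holds by construction. For (b), given $(Y,V,Z)$, the set $T\cap Z$ depends only on $(\xi_n)_{n\in Z}$, while $T^\circ$ depends only on the other $\xi_n$.

For (c), the conditional law of the $n$th triple depends only on $\pi_n$. Call it $\nu_{\pi_n}$. For any fixed laws $\nu_n^*$, the chain rule gives

$$\lambda\le\sum_n\mathbb E\,D(\nu_{\pi_n}\|\nu_n^*).$$

For unassigned $n$, take $\nu_n^*=\nu_0$, which contributes zero. For assigned $n$, take

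$$\nu_n^*=(1-1/K)\,\nu_\theta+(1/K)\,{\rm Unif}\{0,1\}^3.$$

If $\pi\le1-\delta$, then $\nu_\pi$ has masses $\pi$, $1-\pi-\alpha$, $\alpha\pi$ and $\alpha(1-\pi)$ at $100$, $000$, $010$ and $011$. Since $1-\theta-\alpha\ge(1-\theta)/2$, its $\chi^2$-divergence from $\nu_\theta$ is $O((\pi-\theta)^2)$. Bounding relative entropy by $\chi^2$ and using Pinsker's inequality gives $D(\nu_\pi\|\nu_n^*)=O(d(\pi\|\theta)+1/K)$. If $\pi>1-\delta$, then $D(\nu_\pi\|\nu_n^*)\le\log(8K)=O(d(\pi\|\theta)\log K)$. Part (c) follows from (7).

For (d), fix $(Y,V)$ with $u=u_n>0$. Let $P$ be the conditional law, and let $P'=P(\cdot\mid E_n)$. The event $E_n$ is now determined by $Z$. Hence $D(P'_Z\|P_Z)=\log(1/u)$, and the law of $T$ given $Z$ is the same under $P$ and $P'$.

Put $\eta=\alpha/\delta$. Given $z_{<i}$, the channel from $z_i$ to $t_i$ outputs $1$ with probability at most $\eta$ on either input. It is therefore a mixture of the constant-zero channel, with weight $1-\eta$, and another channel. By convexity and data processing, it contracts relative entropy by the factor $\eta$. Under both laws, $z_i$ is independent of $t_{<i}$ given $z_{<i}$. Thus

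$$\begin{aligned}
D(P'_T\|P_T)&\le\sum_i\mathbb E_{P'}D\big(P'_{t_i\mid z_{<i},t_{<i}}\,\big\|\,{\rm Bern}(\alpha)\big)\\
&\le\eta\sum_i\mathbb E_{P'}D\big(P'_{z_i\mid z_{<i}}\,\big\|\,P_{z_i\mid z_{<i}}\big)=\eta\log(1/u).
\end{aligned}$$

Under both laws, $t_n$ is ${\rm Bern}(\alpha)$ and is independent of the other coordinates of $T$. For $P'$ this holds because $t_n=\mathbf 1\{\xi_n\le\alpha\}$ on $E_n$. Since $f$ vanishes when $t_n=0$, Pinsker's inequality gives

$$\mathbb E_{P'}f-\mathbb E_Pf\le\alpha\sqrt{\eta\ln(1/u)}.$$

Multiply by $u$, use $u\sqrt{\ln(1/u)}\le(u+1/K)\sqrt{\ln K}$, and average over $(Y,V)$. $\blacksquare$

### C. What One Server Needs in Order to Decode

Different subfiles may have very different numbers of announcements. We sort them by the levels

$$\ell_n=x_0+\Big\lceil\sum_ku_{k,n}\Big\rceil,\qquad x_0=\lceil\sqrt\rho\,g\rceil.$$

Let $\hat Y=(Y,\ell_1,\dots,\ell_N)$, which is a function of $(Y,V)$. Each level takes at most $K+1$ values, so

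$$I_*:=I(\hat Y;V)\le I(Y;V)+N\log(K+1)=O(NKb/g).\tag{8}$$

We have $H(V\mid\hat Y,T)=NKb-I_*$. Hence, for any set $S\subseteq[N]$ determined by $(\hat Y,T)$, the chain rule gives

$$Kb\,\mathbb E|S|-H(V_S\mid\hat Y,T,V_{S^c})\le I_*.\tag{9}$$

Order $T$ by decreasing level, breaking ties by index. For $n\in T$, let $P_n$ be the conditional probability of the observed value of $V_n$, given $\hat Y$, $T$, $V_{T^c}$ and the values of the earlier subfiles in $T$. Define

$$W_n=\max\{Kb+\log P_n,\,0\}\quad(n\in T),\qquad W_n=0\quad(n\notin T).$$

Then $W_n\in[0,Kb]$ is a function of $(Y,V,T)$. It measures subfile $n$'s share of the information in the transcript.

The negative part of $Kb+\log P_n$ has conditional mean at most $1$, because $y\log(1/y)\le1$ on $[0,1]$. Applying (9) with $S=T$ gives

$$\sum_n\mathbb EW_n\le I_*+N.\tag{10}$$

Now fix an integer $x\ge x_0$. Put $L=\{n:\ell_n\le x\}$ and $S=T\cap L$, and define

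$$\gamma_k=b\,\mathbb E|S|-H(V_{k,S}\mid\hat Y,T,V_{S^c}),\qquad
\phi_k=H(V_{k,[N]}\mid Y,Z_k,V_{Z_k}).$$

Subadditivity with (9), and Fano's inequality, give respectively

$$\sum_k\gamma_k\le I_*,\qquad\sum_k\phi_k\le QN\big(h(\varepsilon)+\varepsilon F\big)\le2h(\varepsilon)NKb.\tag{11}$$

**Lemma 3.** *In the coupling for Server $k$,*

$$\mathbb E\sum_{n\in S\cap Z_k}W_n\ \ge\ b\,\mathbb E|L\setminus Z_k|-\frac{\gamma_k+2\lambda_k}{\alpha}-\alpha Nb-\phi_k .$$

*Proof.* Write $Z=Z_k$, $A=S\cap Z$, $U=L\setminus Z$ and $S^\circ=T^\circ\cap L$. Note that $S^\circ\subseteq S\cap U$. We condition on three collections:

$$G=(\hat Y,Z,A,V_{Z\setminus A}),\qquad G_0=(\hat Y,T,V_{S^c}),\qquad G_1=(G_0,Z,T^\circ).$$

The collection $G$ is the server's view with the subfiles in $A$ withheld. Since $Z\setminus A\subseteq S^c$, it is determined by $G_1$. Since $G_0$ and $V_S$ are functions of $(Y,V,T)$,

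$$I(V_S;Z,T^\circ\mid G_0)\le\lambda_k.\tag{12}$$

*Step 1: Without $A$, the missing values are nearly uniform.* By Lemma 2(b), given $G$, the set $S^\circ$ is an $\alpha$-sample of $U$ independent of $V$. For fixed values of $G$ and $S^\circ$, the chain rule bounds the entropy of $V_{k,S^\circ}$ given $V_{k,U\setminus S^\circ}$ by the sum over $n\in S^\circ$ of the entropy of $V_{k,n}$ given $V_{k,U\cap[n-1]}$. Averaging gives the first line below:

$$\begin{aligned}
\alpha H(V_{k,U}\mid G)&\ge H(V_{k,S^\circ}\mid G,S^\circ,V_{k,U\setminus S^\circ})\\
&\ge H(V_{k,S^\circ}\mid G_1,V_{k,S\setminus S^\circ})\\
&\ge H(V_{k,S}\mid G_1)-b\,\mathbb E|S\setminus S^\circ|\\
&\ge b\,\mathbb E|S^\circ|-\gamma_k-\lambda_k.
\end{aligned}$$

The second line conditions on more information. The last uses (12) and the definition of $\gamma_k$. As $\mathbb E|S^\circ|=\alpha\,\mathbb E|U|$,

$$H(V_{k,U}\mid G)\ge b\,\mathbb E|U|-(\gamma_k+\lambda_k)/\alpha.\tag{13}$$

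*Step 2: Decoding lowers the entropy of $V_A$.* Restoring $V_A$ lets the server decode, so $H(V_{k,U}\mid G,V_A)\le\phi_k$. By symmetry of mutual information,

$$H(V_A\mid G,V_{k,U})\le Kb\,\mathbb E|A|-H(V_{k,U}\mid G)+\phi_k.$$

The pair $(G_1,V_{k,S})$ determines $(G,V_{k,U})$, and $H(V_{k,S}\mid G_1)\le\alpha Nb$. Therefore

$$H(V_A\mid G_1)\le Kb\,\mathbb E|A|-H(V_{k,U}\mid G)+\phi_k+\alpha Nb.\tag{14}$$

*Step 3: The lost entropy is bounded by the shares of the subfiles in $A$.* The set $S$ is a final segment of $T$ in our order. Hence

$$H(V_S\mid G_0)=-\mathbb E\sum_{n\in S}\log P_n.$$

Given $G_1$, define an auxiliary distribution for $V_S$ as follows. First draw $V_A$ from its conditional law given $G_1$. Then draw the other subfiles of $S$ in order, using the conditional laws that define $P_n$, extended arbitrarily to histories of probability zero. Cross entropy is at least entropy, so

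$$H(V_S\mid G_1)\le H(V_A\mid G_1)-\mathbb E\sum_{n\in S\setminus A}\log P_n.$$

By (12), the left side is at least $H(V_S\mid G_0)-\lambda_k$. Consequently,

$$H(V_A\mid G_1)\ge-\mathbb E\sum_{n\in A}\log P_n-\lambda_k\ge Kb\,\mathbb E|A|-\mathbb E\sum_{n\in A}W_n-\lambda_k.\tag{15}$$

Combining (13)–(15) and using $\alpha\le1$ proves the lemma. $\blacksquare$

### D. Summing over Servers and Levels

Sum Lemma 3 over $k$. The set $L$ is a function of $(Y,V)$, and every subfile is missed by exactly $(1-r)K$ servers in the original execution. Thus

$$\sum_k\mathbb E|L\setminus Z_k|=(1-r)K\,\mathbb E|L|.$$

By Lemma 2(c), (8) and (11), the subtracted terms total

$$NKb\cdot O\Big(\frac{\log K}{\alpha g}+\alpha+h(\varepsilon)\Big)=O(\rho NKb).$$

For the left side, apply Lemma 2(a), and then Lemma 2(d) with $f=\mathbf 1\{\ell_n\le x\}W_n/(Kb)$. Since $\sum_ku_{k,n}\le\ell_n$, the summed left side is at most

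$$\sum_n\mathbb E\big[\mathbf 1\{\ell_n\le x\}\,\ell_nW_n\big]+NKb\,(m+1)\,\alpha\sqrt{(\alpha/\delta)\ln K}.$$

The last term is $O(\rho NKb)$, because $m=O(g)$ and $g\alpha\sqrt{\alpha/\delta}=g^{-1/12}$. Hence, uniformly for $x\ge x_0$,

$$\sum_n\mathbb E\big[\mathbf 1\{\ell_n\le x\}\,\ell_nW_n\big]\ge(1-r)Kb\sum_n\Pr(\ell_n\le x)-O(\rho NKb).\tag{16}$$

Multiply (16) by $\frac1{x(x+1)}$ and sum over $x\ge x_0$. Using $\sum_{x\ge\ell}\frac1{x(x+1)}=\frac1\ell$, and then Jensen's inequality,

$$\sum_n\mathbb EW_n\ge(1-r)Kb\sum_n\mathbb E\frac1{\ell_n}-O\Big(\frac{\rho NKb}{x_0}\Big)\ge\frac{(1-r)NKb}{m+x_0+1}-O(\sqrt\rho\,N\Gamma).$$

Combine this with (6), (8), (10) and Lemma 1. The terms $m\,h(\delta)$ and $\log(K+1)$ are $O(\rho g)=O(\rho\Gamma)$. We obtain

$$B\ge K\psi(\bar\mu)+\frac{(1-r)Kb}{\bar\mu K+y}-O(\sqrt\rho\,\Gamma),\qquad y=\delta m+x_0+1=O(\sqrt\rho\,g).\tag{17}$$

If the fraction in (17) is at least $\Gamma$, we are done. Otherwise $\bar\mu K+y=\Omega(g)$ by (3), so

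$$\sigma:=\frac{\bar\mu K}{\bar\mu K+y}\ge1-O(\sqrt\rho).$$

The first two terms in (17) sum to at least $\sigma\Gamma$. This follows from (2) when $\bar\mu>0$, and it is trivial when $\bar\mu=0$. Thus $B\ge(1-O(\sqrt\rho))\Gamma$.

The argument used only $H(X\mid\omega)\le NB$ and the decoding requirement. It therefore applies to an arbitrary sender, which completes the proof of Theorem 1. $\blacksquare$

## VII. Conclusion

We determined the asymptotically optimal load of Coded MapReduce with random executions, for fixed $p>r$, when coordination and data share the link. It is asymptotically optimal to announce a chosen fraction of the finished tasks and to code over those alone. The resulting gain has order $\min\{K,\sqrt{QF}\}$. Interaction, nonlinear coding and a fully informed master cannot improve the leading constant of our scheme.

We did not optimize the error exponent in Theorem 1. The theorem also does not cover $p$ and $r$ that vary with $K$, such as a bounded number of aborted copies per subfile. That case is a natural next question.
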